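# Hedged Re-solving for Online Linear Programming: Near-Optimal Regret for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of online linear programming (OLP) with i.i.d. requests can be constant, logarithmic or polynomial in the horizon $T$. Existing analyses treat one family of distributions at a time. We determine the optimal regret for **every** bounded distribution, in the worst case over budgets and up to a factor polynomial in $\log T$ and the number of resources $m$. We assume no non-degeneracy, smoothness or finite support. A single algorithm attains this regret with $\mathrm{poly}(m,\log T)$ re-solves. Given $\tilde O(T)$ offline samples, it matches the expected regret of the best policy that knows the distribution. Given no samples, it matches that policy's high-probability regret, and also its expected regret when $m=1$. The last restriction is necessary: with two resources, learning can raise the expected regret from $\tilde O(T^{1/8})$ to $\Omega(T^{1/4})$.

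## 1 Introduction

Many sequential decisions spend a limited inventory before future demand is known. OLP is the standard model for this task. Requests arrive one at a time, and each offers a reward in exchange for a bundle of resources. A policy answers each request at once and is compared with the best allocation in hindsight.

The worst-case regret is of order $\sqrt T$, but many distributions allow far less. Finite support gives constant regret, and smooth non-degenerate instances give logarithmic regret. Gaps or thin regions in the support call for other algorithms and can force polynomial regret. These results are sufficient conditions, with lower bounds for selected examples. They leave open a basic question:

> *What is the optimal regret for an arbitrary distribution, and can one policy attain it without knowing the distribution?*

**Our contributions.** We answer both parts, up to factors polynomial in $m$ and $\log T$.

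- *Characterization.* We express the optimal regret through one quantity: the cost of committing a small share of the traffic to a fixed rule before a budget shock is revealed.
- *Universal algorithm.* Our algorithm minimizes the empirical version of this cost at a few epochs and holds its rule fixed in between.

  > **Theorem 1.1 (Informal version of Theorem 3.2).** For every distribution, hedged re-solving has the regret of the best policy that knows the distribution. This holds in expectation with offline samples, and with high probability without them.

- *Price of learning.* In expectation, learning costs only a polylogarithmic factor with one resource. With two resources it can cost a polynomial factor.
- *Application.* We obtain polylogarithmic regret for degenerate network revenue management with an unknown continuous reward distribution.

**Key Challenges.** Without non-degeneracy, dual prices need not be unique or stable, so their distance from an optimal price says little about regret. We work instead with the Lagrangian loss of a decision rule. It is nonnegative, so it concentrates multiplicatively under every distribution.

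The lower bound must hold for the given distribution, which rules out constructing a hard instance. We extract a good static rule from the first few decisions of an arbitrary good policy.

### 1.1 Related Literature

| Paper | Distribution | Known? | Regret |
|---|---|---|---|
| [3, 6, 16] | Finite support | Yes | $O(1)$ |
| [10, 11] | Finite support | No | $O(1)$ |
| [5, 13] | Continuous, non-degenerate | No | $O(\log T)$ |
| [9] | Finitely many bundles, densities bounded below | Yes | $O(\log^2T)$ |
| [4] | Multisecretary, clustered values | Yes | Polylogarithmic to polynomial |
| **This paper** | **Any bounded distribution** | **No** | **Near-optimal for that distribution** |

**Non-degenerate Models.** Li and Ye [12] analyze re-solving through the convergence of dual prices. Bray [5] obtains the sharp logarithmic rate, and Lyu [13] attains it without solving LPs.

**Beyond Non-degeneracy.** The closest work is by Besbes, Kanoria and Kumar [4]. They identify a spectrum of rates for classes of multisecretary instances, and give a simulation-based policy that inherits guarantees from the analyses of other algorithms. Jiang, Ma and Zhang [9], Chen and Wang [7], and Zhang [18] treat several resources under conditions on the reward distribution. We know of no earlier matching bounds for every distribution.

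**Techniques.** Charging each decision for the hindsight value it destroys is the compensated coupling of Vera and Banerjee [16]. Sun, Gao, Vitercik and Ye [14] analyze batched re-solving without a stopping time by adding constraint violation to regret, and we use this device. The rounding in our two examples follows [6, 9]. Describing the difficulty of a problem by a modulus goes back to Donoho and Liu [8].

**Paper organization.** Section 2 defines the model and the moduli. Section 3 presents the algorithm and results. The appendix contains the proofs.

## 2 Problem Setup

We write $|\cdot|$ for the Euclidean norm and $\mathcal N(A)$ for a centered Gaussian vector with covariance $A$. Fix $T\ge2$ and a failure probability $\varepsilon\le T^{-3m}$. The symbols $\lesssim$, $\asymp$ and $\tilde O$ hide a universal polynomial in $m\log(T/\varepsilon)$. **They hide nothing that depends on the distribution.** For a large universal constant $C_0$, set
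$$H=\lceil C_0(m\log(T/\varepsilon))^3\rceil,\qquad \theta=H^{-2},\qquad \gamma=\theta/16,\qquad \beta=1+2/m .$$

### 2.1 OLP Formulation

Requests $\xi_t=(r_t,a_t)\in[0,1]\times[0,1]^m$ are drawn i.i.d. from $P$. A possibly randomized policy sees $\xi_t$ and chooses $x_t\in[0,1]$. With budget $b\in\mathbb R^m$, its payoff is
$$\sum_t r_tx_t-\Big\|\Big(\sum_t a_tx_t-b\Big)^+\Big\|_1 .$$
Larger penalty rates reduce to this one by scaling the rewards. Section 3.3 treats binary decisions and hard constraints.

Let $\Pi=[0,1]^m$, and let $g(p;\xi)=r-a\cdot p$ be the *margin* at price $p$. By duality, the best payoff in hindsight is
$$\mathrm{OPT}=\min_{p\in\Pi}\Big\{b\cdot p+\sum_t g(p;\xi_t)^+\Big\}.$$

### 2.2 Performance Metrics

The regret $\mathrm{Reg}\ge0$ is $\mathrm{OPT}$ minus the payoff. We compare with policies that know $P$, the budget $b$ and the horizon $N$:
$$R_T(P)=\max_{N\le T}\sup_b\inf_{\text{policy}}\mathbb E\,\mathrm{Reg},$$
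$$R^\varepsilon_T(P)=\max_{N\le T}\sup_b\inf_{\text{policy}}\inf\{R:\mathbb P(\mathrm{Reg}>R)\le\varepsilon\}.$$
As in [3, 4], the distribution is fixed and the budget is worst-case.

### 2.3 Rules and Commitment Cost

A *rule* is a measurable map $x$ from requests to $[0,1]$. Write
$$\mu_x=\mathbb E[r\,x(\xi)],\qquad c_x=\mathbb E[a\,x(\xi)],\qquad \Sigma_x=\mathrm{Cov}(a\,x(\xi))\preceq mI.$$
Let $\mathcal X$ consist of the convex combinations of $m+2$ halfspace rules $\mathbb I(w\cdot\xi>0)$. The fluid value at budget rate $d$ is
$$v(d)=\max_x\{\mu_x-\|(c_x-d)^+\|_1\}=\min_{p\in\Pi}\{d\cdot p+\mathbb E\,g(p;\xi)^+\}.$$
The *commitment cost* is the fluid loss, per request committed, from serving a fraction $\tau$ of the traffic by $x$:
$$\Gamma^\tau(x,d)=\frac1\tau\Big[v(d)-\tau\mu_x-(1-\tau)\,v\Big(\frac{d-\tau c_x}{1-\tau}\Big)\Big],\qquad \Gamma:=\Gamma^\theta .$$

Let $\mathcal E_x(\delta)=\{\Sigma_x^{1/2}z:|z|\le\delta\}$. We measure the cost under an average shock and under a worst-case shock:
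$$\omega_n=\sup_d\inf_{x\in\mathcal X}\mathbb E\,\Gamma\big(x,d+\mathcal N(\Sigma_x/n)\big),\qquad \bar\omega_n=\sup_d\inf_{x\in\mathcal X}\max_{u\in\mathcal E_x(n^{-1/2})}\Gamma(x,d+u).$$
The two *moduli* of $P$ are
$$M_T(P)=1+\max_{n\le T}n\omega_n,\qquad \bar M_T(P)=1+\max_{n\le T}n\bar\omega_n .$$

## 3 Hedged Re-solving Algorithm

### 3.1 Algorithm Design

The algorithm has two modes. In the *offline mode*, its data are $H^2T$ independent samples from $P$ supplied in advance. In the *online mode*, its data are the requests seen so far. Hats denote quantities computed from the empirical distribution of the data, and $\hat\Gamma:=\hat\Gamma^{\theta/2}$.

> **Algorithm 1 (Hedged Re-solving).** Repeat until no requests remain.
>
> 1. Let $n$ be the number of remaining requests, $nd$ the remaining budget, and $t$ the size of the data. Set $s=\min(t,n)$ and $k=\lfloor\gamma s\rfloor$.
> 2. If $k=0$, reject one request and return to step 1.
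> 3. Choose $x\in\mathcal X$ that minimizes, to within $1/T$,
> $$J(x)=\begin{cases}\mathbb E\,\hat\Gamma\big(x,d+\mathcal N(\beta\hat\Sigma_x/n)\big)&\text{in the offline mode},\\ \max\{\hat\Gamma(x,d+u):u\in\hat{\mathcal E}_x(4\sqrt{H/s})\}&\text{in the online mode}.\end{cases}$$
> 4. Serve the next $k$ requests by the rule $x$.

Batch lengths change geometrically, so step 3 runs $O(H^2\log T)$ times. Step 2 rejects $O(H^2)$ requests. Between re-solves, a decision takes $O(m^2)$ operations.

### 3.2 Algorithm Analysis

The moduli determine both benchmarks.

**Theorem 3.1 (Characterization).** *For every $P$,*
$$1+R_T(P)\asymp M_T(P)\qquad\text{and}\qquad 1+R^\varepsilon_T(P)\asymp\bar M_T(P).$$

**Theorem 3.2 (Universal Optimality).** *For every $P$ and every budget, Algorithm 1 satisfies the following.*

*(a) In the offline mode, $\mathbb E\,\mathrm{Reg}\lesssim1+R_T(P)$.*

*(b) In the online mode, $\mathrm{Reg}\lesssim1+R_T^\varepsilon(P)$ with probability at least $1-\varepsilon$.*

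*(c) In the online mode with $m=1$, $\mathbb E\,\mathrm{Reg}\lesssim1+R_T(P)$.*

No algorithm extends part (c) to two resources.

**Theorem 3.3 (Price of Learning).** *Let $m=2$. For every large $T$ there are distributions $P^+,P^-$ on eight points, and a budget, with two properties.*

*(a) $R_T(P^\pm)\le T^{1/8}(\log T)^{O(1)}$.*

*(b) Every policy that is not told which distribution is in force has expected regret $\Omega(T^{1/4})$ under one of them.*

**Technical Intuitions.**

- **Upper bound.** Relative to a fixed rule, the future sample differs from $P$ by an $m$-dimensional budget shock and a multiplicative error in the Lagrangian loss. The commitment cost tolerates the second, so the algorithm only hedges against the first.
- **Lower bound.** The first $3\theta N$ decisions of any policy amount to a rule in $\mathcal X$. They are made before almost all of the shock is revealed.
- **The two moduli.** A troublesome price may be optimal only on a thin cone of budgets. Random shocks seldom land in that cone, but an unknown distribution can be placed in it.

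### 3.3 Algorithm Extension

**Remark 3.4 (Binary Decisions).** Alweiss, Liu and Sawhney [2] sign any fixed sequence of $T$ vectors in the unit ball of $\mathbb R^{m+1}$ online. With probability $1-\delta$, all signed partial sums are $O(\log(mT/\delta))$ in $\ell_\infty$.

Run Algorithm 1 virtually, and truncate each $x_t$ to $\lceil\log_2T\rceil$ bits. Clear the bits from last to first. If bit $j$ is set, add $\pm2^{-j}$, with the sign that an independent $j$-th copy of their procedure gives to $\xi_t/\sqrt{m+1}$. No copy's input depends on its own signs. Total reward and consumption therefore change by $\tilde O(1)$, except with probability $\varepsilon/2$. All our results thus hold for binary decisions.

**Remark 3.5 (Hard Constraints).** Suppose $b\ge0$ and the reward per unit consumed is bounded, so that after scaling $r\le a_i$ whenever $a_i>0$. This covers every model with finitely many bundles, including Theorem 3.3.

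Follow a policy virtually, but reject requests that do not fit. The requests rejected because of resource $i$ contain at most one more unit of it than the virtual violation of $i$. Their reward is no larger, so the payoff falls by at most $m$. The same holds for the hindsight solution. All our results thus hold with hard constraints in this case.

### 3.4 Algorithm Application

**Proposition 3.6 (Degenerate Network Revenue Management).** *Suppose $a$ takes finitely many values. Suppose that, given each value, the quantile function of $r$ is Lipschitz apart from finitely many jumps. Then $\bar M_T(P)\le C_P$ for a constant independent of $T$. With no prior data, Algorithm 1 therefore has expected regret $O_P((\log T)^{O(1)})$ for every budget.*

This class allows atoms and gaps, and contains the semi-discrete model that [9] solves with a known distribution.

## 4 Conclusion and Discussion

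The cost of a short commitment determines the regret of i.i.d. OLP for every distribution. Hedging against this cost at polylogarithmically many epochs is near-optimal.

**Discussion of Limitations.** Our logarithmic factors are large, and specialized analyses remain sharper on their own classes. The benchmarks are worst-case over budgets and over horizons up to $T$. A re-solve searches over $\mathcal X$, and we do not claim a running time polynomial in $m$. Outside the setting of Remark 3.5, our results concern penalized constraints. For $m\ge2$ without prior data, we place the optimal expected regret between the two moduli but do not determine it.

# Appendix

**Structure of the Appendix.** Section A collects properties of the commitment cost and the probabilistic tools. Section B bounds regret above and below by the moduli. Section C proves the results of Section 3. Section D supplies a proximity lemma for the two examples. The letters $c,C$ denote positive universal constants.

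## A Primary Results and Properties

### A.1 Commitment Cost

The *Lagrangian loss* of a decision $y\in[0,1]$ is
$$e(y,p;\xi)=g(p;\xi)^+-g(p;\xi)\,y\in[0,m].$$
Let $\ell_x(p)=\mathbb E\,e(x(\xi),p;\xi)$. For continuous $\ell:\Pi\to[0,m]$, define
$$G_\ell(\zeta,\lambda)=\min_{p\in\Pi}\{\zeta\cdot p+\lambda\ell(p)\},\qquad D_\ell^\tau(\zeta)=\frac{G_\ell(\zeta,1)-G_\ell(\zeta,1-\tau)}\tau .$$
Substituting $\ell_x(p)=\mathbb E g^+-\mu_x+c_x\cdot p$ gives
$$\Gamma^\tau(x,d)=D^\tau_{\ell_x}(d-c_x).\tag{1}$$
The minimizers in $G_{\ell_x}(d-c_x,1-\tau)$ are the optimal prices for $v((d-\tau c_x)/(1-\tau))$.

**Lemma A.1 (Stability).** *Let $0<\tau\le1/4$.*

*(a) If $p$ attains $G_\ell(\zeta,1-\tau)$, then $0\le D_\ell^\tau(\zeta)\le\ell(p)\le m$. The function $D_\ell^\tau$ is $(2\sqrt m/\tau)$-Lipschitz, and $D_\ell^\tau(s\zeta)\ge D_\ell^\tau(\zeta)$ for $s\ge1$.*

*(b) If $|\ell'-\ell|\le\tau\ell+\eta$, then $D^\tau_{\ell'}\le3D^{2\tau}_\ell+2\eta/\tau$.*

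*(c) If $|\ell'-\ell|\le\tau\ell/2+\eta$ and $p$ attains $G_{\ell'}(\zeta,1)$, then $\ell(p)\le3D_\ell^\tau(\zeta)+4\eta/\tau$.*

**Lemma A.2 (Sufficiency of $\mathcal X$).** *For every rule $x$, the vector $(\mu_x,c_x)$ is a limit of such vectors for rules in $\mathcal X$. If $P$ has finite support, a rule in $\mathcal X$ attains it.*

**Proof of Lemma A.1.** Write $G(\lambda)=G_\ell(\zeta,\lambda)$. This function is concave and nondecreasing.

(a) The upper bound follows by using $p$ in the minimum defining $G(1)$. The Lipschitz bound follows from $|p|\le\sqrt m$. By homogeneity, $D_\ell^\tau(s\zeta)$ is the slope of $G$ over $[(1-\tau)/s,1/s]$. This is at least its slope over $[1-\tau,1]$.

(b) We have $G_{\ell'}(\zeta,1)\le G(1+\tau)+\eta$ and $G_{\ell'}(\zeta,1-\tau)\ge G(1-2\tau)-\eta$. Concavity gives $G(1+\tau)-G(1-2\tau)\le3\tau D_\ell^{2\tau}(\zeta)$.

(c) Since $(1-\tau)\ell\le\ell'+\eta-\tau\ell/2$,
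$$G(1-\tau)\le G_{\ell'}(\zeta,1)+\eta-\tfrac\tau2\ell(p)\le G(1+\tfrac\tau2)+2\eta-\tfrac\tau2\ell(p).$$
Concavity gives $G(1+\tau/2)-G(1-\tau)\le\frac32\tau D_\ell^\tau(\zeta)$. ∎

**Proof of Lemma A.2.** The vectors $\mathbb E[\xi x(\xi)]$ form a convex subset of $\mathbb R^{m+1}$. The rule $\mathbb I(w\cdot\xi>0)$ attains its support function at $w$. Hence the set lies in the closed convex hull of the vectors of halfspace rules. Apply Carathéodory's theorem. Under finite support there are finitely many such vectors, so no closure is needed. ∎

### A.2 Probabilistic Tools

**Lemma A.3 (Concentration).** *Take an i.i.d. sample of size $1\le n\le H^2T$. With probability at least $1-(\varepsilon/T)^2$, the following hold for all $x\in\mathcal X$, $p\in\Pi$ and $\tau\in(0,1]$:*

*(a) $|\hat\ell_x(p)-\ell_x(p)|\le\tau\ell_x(p)+H/(\tau n)$.*

*(b) $(\hat c_x-c_x)(\hat c_x-c_x)^\top\preceq\frac Hn\Sigma_x+\frac{H^2}{n^2}I$.*

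*(c) $(1-\tau)\Sigma_x-\frac H{\tau n}I\preceq\hat\Sigma_x\preceq(1+\tau)\Sigma_x+\frac H{\tau n}I$.*

Call such a sample *good*. Comparing support functions gives two consequences of (b) and (c):

*(d) $\hat c_x-c_x$ lies within $H/n$ of $\mathcal E_x(\sqrt{H/n})$.*

*(e) Each point of $\mathcal E_x(\delta)$ lies within $2\delta\sqrt{H/n}$ of $\hat{\mathcal E}_x(2\delta)$. The same holds with the two ellipsoids exchanged.*

**Lemma A.4 (Gaussian Coupling; [17] with Strassen's theorem).** *Let $S$ be a sum of independent centered vectors in $\mathbb R^m$, each of norm at most $B$. For every $\lambda>0$, there is a coupling with $\mathcal N(\mathrm{Cov}\,S)$ in which the distance exceeds $\lambda$ with probability at most $Cm^{5/2}\exp(-\lambda/(Cm^{5/2}B))$.*

We use it with $B=\sqrt m$, distance $\tilde O(1)$ and failure probability $(\varepsilon/T)^2$.

**Lemma A.5 (Gaussian Comparison).** *Let $F\ge0$ be $K$-Lipschitz. Let $A,B\succeq0$, $\rho>0$ and $\Delta\in\mathbb R^m$ satisfy*
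$$\beta(1-5\theta)A-\rho I\preceq B\preceq\beta(1+5\theta)A+\rho I,\qquad \Delta\Delta^\top\preceq(A+\rho I)/m.$$
*Then $\mathbb EF(\mathcal N(A))\le8\,\mathbb EF(\Delta+\mathcal N(B))+CKm\sqrt\rho$.*

**Proof of Lemma A.3.** Consider the functions
$$\varphi(\xi)=L_0(\xi)+\sum_{j=1}^{m+3}\mathbb I(w_j\cdot\xi>0)L_j(\xi),\qquad L_j\text{ affine}.$$
On $2n$ points, the halfspaces have $(2n+1)^{O(m^2)}$ joint patterns. Given a pattern, $\varphi$ is linear in $O(m^2)$ parameters. So the sets $\{\varphi>s\}$ have growth function $(2n+1)^{O(m^2)}$.

The relative deviation inequalities [1, 15] state that, with probability $1-\delta$, every set $E$ in a class with growth function $\mathcal S$ satisfies
$$|\hat P(E)-P(E)|\le C\big(\sqrt{P(E)h/n}+h/n\big),\qquad h=\log(8\mathcal S(2n)/\delta).\tag{2}$$
Take $\delta=(\varepsilon/T)^2$. Then $h\le Cm^2\log(T/\varepsilon)\log C_0$. The right side of (2) is at most $\tau P(E)+C'h/(\tau n)$.

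For (a), integrate this last bound over the level sets of $\varphi=e(x(\xi),p;\xi)\in[0,m]$.

For (b), take $\varphi=u\cdot(ax(\xi)-c_x)$ with $|u|=1$. It is centered, bounded by $\sqrt m$, and has variance $\sigma^2=u^\top\Sigma_xu$. Chebyshev's inequality gives
$$\int_0^{\sqrt m}\sqrt{P(|\varphi|>s)}\,ds\le\sqrt m/n+\sigma\log n.$$
Integrating (2) over the level sets of $\pm\varphi$ yields
$$|\hat{\mathbb E}\varphi|\le C\big(\sigma\log n\sqrt{h/n}+\sqrt m\,h/n\big).$$

For (c), each level set of $\varphi^2$ is a disjoint union of two sets in the class. Hence $|\hat{\mathbb E}\varphi^2-\sigma^2|\le\tau\sigma^2+Cmh/(\tau n)$. The previous display and $|\hat{\mathbb E}\varphi|\le\sqrt m$ give $(\hat{\mathbb E}\varphi)^2\le Cmh\log^2(2n)/n$.

All three claims follow when $C_0$ is large. ∎

**Proof of Lemma A.5.** Put $A'=A+m\rho I$ and $B'=B+(m+2)\rho I$. This changes each expectation by at most $CKm\sqrt\rho$. Since $15\theta\le1/m$,
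$$(1+1/m)A'\preceq B'\preceq(1+3/m)A'.$$
Write $\|y\|^2=y^\top A'^{-1}y$, so that $\|\Delta\|^2\le1/m$. Then
$$(y-\Delta)^\top B'^{-1}(y-\Delta)\le\tfrac m{m+1}\|y-\Delta\|^2\le\|y\|^2+m\|\Delta\|^2\le\|y\|^2+1.$$
So the density of $\mathcal N(A')$ is at most $(1+3/m)^{m/2}\exp(1/2)\le8$ times that of $\Delta+\mathcal N(B')$. ∎

## B Algorithm Design and Analysis

### B.1 Regret Decomposition

Let $O_n(b)$ be the hindsight optimum for the last $n$ requests with budget $b$. Suppose a policy serves the first $k$ of them, earning reward $U$ and consuming $V$. Its *batch loss* is
$$O_n(b)-U-O_{n-k}(b-V)\ge0.$$
Batch losses telescope to the regret.

**Lemma B.1 (Batch Identity).** *Let $b=nd$, and suppose $(U,V)=\sum_{\text{batch}}\xi_tx(\xi_t)$ for a rule $x$. Let $L_1(p)$ and $L_2(p)$ be the sums of $e(x(\xi_t),p;\xi_t)$ over the batch and over the other $n-k$ requests. Put*
$$W=\frac1n\sum_{\text{all }n}\big(a_tx(\xi_t)-c_x\big),\qquad \zeta=d-W-c_x.$$
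*Then the batch loss equals*
$$\min_{p\in\Pi}\{n\zeta\cdot p+L_1(p)+L_2(p)\}-\min_{p\in\Pi}\{n\zeta\cdot p+L_2(p)\}.$$

**Proof of Lemma B.1.** Substitute $g^+=gx+e$ in the dual formulas for $O_n(b)$ and $O_{n-k}(b-V)$. The reward terms cancel, and the coefficient of $p$ is $n\zeta$ in both. ∎

### B.2 Upper and Lower Bounds

**Theorem B.2 (Upper Bound).** *Run Algorithm 1 with any budget and any horizon at most $T$. In the offline mode, $\mathbb E\,\mathrm{Reg}\lesssim M_T(P)$. In the online mode, $\mathrm{Reg}\lesssim\bar M_T(P)$ with probability at least $1-\varepsilon/2$.*

**Theorem B.3 (Lower Bound).** *For every $P$, $M_T(P)\lesssim1+R_T(P)$ and $\bar M_T(P)\lesssim1+R_T^\varepsilon(P)$.*

**Proof of Theorem B.2.** Each rejection in step 2 loses at most $1$. There are $\tilde O(1)$ rejections and batches, so it suffices to bound the loss of one batch.

We use four samples: the data, the batch, the other $n-k$ remaining requests, and all $n$ remaining requests. Their sizes are deterministic. They are good for all batches at once, except with probability $4\varepsilon^2/T\le\varepsilon/2$. Regret is at most $mT$, so this event contributes $O(1)$ in expectation.

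*Step 1: from batch loss to commitment cost.* Let $p$ attain the second minimum in Lemma B.1. The batch loss is at most $L_1(p)\le2k\ell_x(p)+H$. Since $k\le\gamma n$, Lemma A.3(a) gives
$$|L_2/n-\ell_x|\le2\gamma\ell_x+H/(\gamma n).$$
Lemma A.1(c) with $\tau=\theta/4$, together with (1), yields
$$\text{batch loss}\le6k\,\Gamma^{\theta/4}(x,d-W)+\tilde O(1).\tag{3}$$

*Step 2: true and empirical costs.* For $y\in\mathcal X$, let $\Delta_y=\hat c_y-c_y$. On the data, $|\hat\ell_y-\ell_y|$ is at most $\gamma\ell_y+\tilde O(1/t)$, and hence at most $2\gamma\hat\ell_y+\tilde O(1/t)$. Lemma A.1(b) gives, for every $d'$,
$$\Gamma^{\theta/4}(y,d')\le3\hat\Gamma(y,d'+\Delta_y)+\tilde O(1/t),\tag{4}$$
$$\hat\Gamma(y,d')\le3\Gamma(y,d'-\Delta_y)+\tilde O(1/t).\tag{5}$$
All these costs are $\tilde O(1)$-Lipschitz in $d'$ and bounded by $m$.

*Step 3: online mode.* By Lemma A.3(d,e), the vector $\Delta_x-W$ is within $\tilde O(1/s)$ of $\hat{\mathcal E}_x(4\sqrt{H/s})$. So (3) and (4) bound the batch loss by $18kJ(x)+\tilde O(1)$.

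Now take any $y\in\mathcal X$ and $u\in\hat{\mathcal E}_y(4\sqrt{H/s})$. The vector $u-\Delta_y$ is within $\tilde O(1/s)$ of $\mathcal E_y(9\sqrt{H/s})$. Put $n'=\lfloor s/(81H)\rfloor$, which is positive because $s\ge1/\gamma$. By (5) and the choice of $x$,
$$J(x)\le3\bar\omega_{n'}+\tilde O(1/s).$$
As $k\lesssim n'\le T$, the batch loss is $\tilde O(\bar M_T(P))$.

*Step 4: offline mode.* Here $t=H^2T$ and $n\ge16H^2$. Condition on the data and the past, and put $\rho=H^3/n^2$.

Lemma A.4 lets us replace $-W$ in (3) by $\mathcal N(\Sigma_x/n)$, at an expected cost of $\tilde O(1)$. Apply (4), and then Lemma A.5 with
$$A=\Sigma_x/n,\qquad B=\beta\hat\Sigma_x/n,\qquad \Delta=-\Delta_x.$$
Its hypotheses follow from Lemma A.3(b,c) with $\tau=\gamma$, because $H/t\le1/(Hn)$ and $H/(\gamma t)\le16H/n$. The expected batch loss is therefore at most $CkJ(x)+\tilde O(1)$.

Put $n'=\lfloor n/\beta^2\rfloor$, so that $\beta^2\le n/n'\le\beta^2(1+\theta)$. For any $y\in\mathcal X$, apply (5), and then Lemma A.5 with
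$$A=\beta\hat\Sigma_y/n,\qquad B=\Sigma_y/n',\qquad \Delta=\Delta_y.$$
The same two estimates verify its hypotheses. We obtain
$$J(y)\le C\,\mathbb E\,\Gamma\big(y,d+\mathcal N(\Sigma_y/n')\big)+\tilde O(1/n).$$
Hence $J(x)\le C\omega_{n'}+\tilde O(1/n)$, and the expected batch loss is $\tilde O(M_T(P))$. ∎

**Proof of Theorem B.3.** Since $\Gamma\le m$, the terms with $n<H^3$ contribute $\tilde O(1)$ to the moduli. Fix $H^3\le n\le T$ and $d$. Consider any policy with horizon $N=\lfloor n/\beta\rfloor\ge n/4$ and budget $Nd$. Call its first $k=\lceil3\theta N\rceil\le4\theta N$ requests and decisions the *prefix*.

*Step 1: extracting a rule.* Condition on a prefix whose requests form a good sample. Apply Lemma A.2 to its empirical distribution, after averaging the decisions on identical requests. This gives $x\in\mathcal X$ with the same total reward and consumption as the policy on the prefix. The rule $x$ is now fixed, and the later requests are still i.i.d.

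Use Lemma B.1 with the prefix as the batch and $N$ in place of $n$. If the later requests are also good, Lemma A.3(a) with $\tau=\theta$ gives
$$L_1+L_2\ge N(1-\theta)\ell_x-2H/\theta,\qquad L_2\le N(1-2\theta)\ell_x+H/\theta .$$
The regret is at least the batch loss. By concavity of $G_{\ell_x}(\zeta,\cdot)$,
$$\mathrm{Reg}\ge N\big[G_{\ell_x}(\zeta,1-\theta)-G_{\ell_x}(\zeta,1-2\theta)\big]-\frac{3H}\theta\ge N\theta\,\Gamma(x,d-W)-\frac{3H}\theta.\tag{6}$$

*Step 2: the shock.* Split $W=W_1+W_2$ into the prefix terms and the later terms. The vector $W_1$ is fixed, and Lemma A.3(b) gives
$$W_1W_1^\top\preceq\frac{kH}{N^2}\Sigma_x+\frac{H^2}{N^2}I\preceq\frac{16}H\Big(\frac{\Sigma_x}n+\frac{H^3}{n^2}I\Big).\tag{7}$$
By Lemma A.4, $-W_2$ is within $\tilde O(1/n)$ of $\sigma\Sigma_x^{1/2}Z/\sqrt n$, except with probability $(\varepsilon/T)^2$. Here $Z$ is standard Gaussian, and
$$\sigma^2=n(N-k)/N^2\in[\beta(1-5\theta),\beta(1+5\theta)].$$

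*Step 3: expected regret.* Take a policy with expected regret at most $R:=R_T(P)+1$. By Markov's inequality, some good prefix has conditional expected regret at most $2R$. For its rule, (6) gives
$$\mathbb E\,\Gamma\big(x,d-W_1+\mathcal N(\sigma^2\Sigma_x/n)\big)\lesssim R/n .$$
Apply Lemma A.5 with $A=\Sigma_x/n$, $B=\sigma^2A$, $\Delta=-W_1$ and $\rho=H^3/n^2$. Its condition on $\Delta$ follows from (7). We get
$$\mathbb E\,\Gamma\big(x,d+\mathcal N(\Sigma_x/n)\big)\lesssim R/n.$$
Since $d$ was arbitrary, $n\omega_n\lesssim R$.

*Step 4: high-probability regret.* Take a policy whose regret exceeds $R:=R_T^\varepsilon(P)+1$ with probability at most $\varepsilon$. For some good prefix, the conditional probability is at most $2\varepsilon$. Fix this prefix and its rule.

By (7), $W_1$ is within $\tilde O(1/n)$ of $\Sigma_x^{1/2}z_0/\sqrt n$ for some $|z_0|\le1$. Take any $|z|\le1$. The point $(z+z_0)/\sigma$ has norm at most $2$. Since $T\ge H^3$, the vector $Z$ falls within $1/T$ of that point in every coordinate with probability at least
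$$(2/T)^m(2\pi)^{-m/2}\exp(-9/2)\ge T^{-2m}>4\varepsilon.$$
So there is an outcome in which this happens, the coupling succeeds, the later requests are good, and $\mathrm{Reg}\le R$. In that outcome, $-W$ is within $\tilde O(1/n)$ of $\Sigma_x^{1/2}z/\sqrt n$. Now (6) gives
$$\Gamma\big(x,d+\Sigma_x^{1/2}z/\sqrt n\big)\lesssim R/n.$$
The rule $x$ does not depend on $z$, so $n\bar\omega_n\lesssim R$. ∎

## C Main Results

### C.1 Proof of Theorems 3.1 and 3.2

A policy that knows $P$ can generate the offline sample itself. Theorem B.2 therefore gives $R_T\lesssim M_T$ and $R_T^\varepsilon\lesssim\bar M_T$. Combining Theorems B.2 and B.3 proves Theorem 3.1 and Theorem 3.2(a,b).

For (c), let $m=1$. By Lemma A.1(a), $\Gamma(x,\cdot)$ is nonincreasing to the left of $c_x$ and nondecreasing to its right. Take any point within one standard deviation of $d$. The cost is at least its value there on a half-line starting from that point. This half-line has Gaussian probability more than $1/7$.

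Hence $\bar\omega_n\le7\omega_n$. The online mode then has $\mathbb E\,\mathrm{Reg}\lesssim\bar M_T\le7M_T\lesssim1+R_T$. ∎

### C.2 Proof of Theorem 3.3

Take $\varepsilon=T^{-6}$. Let $q=(C_1/T)^{1/8}$ for a large constant $C_1$, and let $\alpha=q^3$. Define $P^\pm$ as follows.

| Type | Consumption | Reward | Probability of each |
|---|---|---|---|
| Heavy | $a^1=\frac12(1+q,1)$, $a^2=\frac12(1,1+q)$ | $1/4$ | $1/8$ |
| Light | $a^1/(1+q)$, $a^2/(1+q)$ | $1/4$ | $1/8$ |
| Rare | $a^0=\frac12(1,1)$ | $1/4$ | $\alpha$ |
| Unit | $(1,0)$, $(0,1)$ | $1$ | $1/8\pm2\alpha$ |
| Null | $(0,0)$ | $0$ | The remainder |

Call the heavy, light and unit types *common*. Let $K$ be the cone spanned by $a^1,a^2$. Let $c_*$ be the consumption rate from accepting exactly the light and unit types.

Write $g_0(p)$ for the margin of the rare type. The heavy margins are $g_0-qp_i/2$, and the light margins are $g_0+qp_i/(2+2q)$, for $i=1,2$.

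**Part (a).** By Theorem 3.1, it suffices to show $n\omega_n\lesssim1/q$ for $n\le T$. Fix $d$, and put $\delta=3\sqrt{\log T/n}$. For every rule, the Gaussian shock has norm at most $\delta$ except with probability $T^{-2}$. Since $\Gamma$ depends on a rule only through $(\mu_x,c_x)$, Lemma A.2 lets us use any rule when bounding $\Gamma$ on the whole ball of radius $\delta$.

A fluid-optimal rule has zero cost at $d$. By the Lipschitz bound, $n\omega_n\lesssim\sqrt n$. This suffices if $\delta>cq$, so assume $\delta\le cq$.

*Rounding the common types.* Let $y$ be the optimal acceptance fractions at $d$. Let $x$ round $y$ to the nearer of $0$ and $1$ on each common type. Its value $x_0\in\{0,1\}$ on the rare type is chosen below.

For $|d'-d|\le\delta$, put $d''=(d'-\theta c_x)/(1-\theta)$. Let $p$ be an optimal price at $d''$. We claim that $x$ has zero Lagrangian loss at $p$ on every common type.

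The map $y'=\theta x+(1-\theta)y''$ identifies the fluid problem at $d''$ with the problem at $d'$ restricted to $y'_j\in\theta x_j+[0,1-\theta]$. Relax this restriction to $[0,1]$ for the common types, and fix the rare type at an optimal value.

Every nonzero minor of the consumption vectors has magnitude at least $cq$. So Lemma D.1 gives a relaxed optimum with $|y_j'-y_j|\le C(\delta+\alpha)/q\le1/4$ on the common types. This optimum satisfies the original restriction. It has $y''_j>0$ if $x_j=1$, and $y''_j<1$ if $x_j=0$. Complementary slackness proves the claim.

By Lemma A.1(a),
$$\Gamma(x,d')\le\alpha\big(g_0(p)^+-g_0(p)x_0\big).\tag{8}$$
If $x$ accepts a heavy type, then $g_0(p)\ge0$, and $x_0=1$ has zero cost throughout the ball. If $x$ rejects a light type, $x_0=0$ does.

*The remaining case.* Now $x$ rejects both heavy types and accepts both light types. Hence $|g_0(p)|\le\frac q2\min(p_1,p_2)$. It follows that $p_1+p_2<1$, so $x$ accepts the unit types. For either $x_0$, the rule is a halfspace rule. The unit and null types ensure $\Sigma_x\succeq cI$.

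If $g_0(p)\ne0$, then $p$ is interior to $\Pi$, so both resource constraints are tight at $d''$. Thus $g_0(p)>0$ forces $d''\in c_*+\alpha a^0+K$, and $g_0(p)<0$ forces $d''\in c_*-K$. Within the ball, (8) is therefore at most $\alpha q$, and it vanishes outside the cone
$$c_*+(1-\theta)\alpha a^0+K\quad\text{if }x_0=0,\qquad c_*+\theta\alpha a^0-K\quad\text{if }x_0=1.$$

If the ball misses one of these cones, the corresponding $x_0$ has zero cost on the ball. Suppose it meets both. Comparing coordinate sums gives $\alpha\le C\delta$, so $n\lesssim\alpha^{-2}$. It also shows that the coordinate sum of $d-c_*$ is $O(\delta)$.

The part of either cone inside the ball then lies in a strip of width $Cq\delta$. This strip has Gaussian probability at most $Cq\delta\sqrt n\lesssim q$. Hence
$$n\omega_n\lesssim1+n\alpha q^2\lesssim q^2/\alpha=1/q.$$

**Part (b).** Take the budget $Td$, where $d$ is the average of the values of $c_*$ under $P^+$ and $P^-$. Note that $a^0=(a^1+a^2)/(2+q)$.

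Under $P^-$, we have $d=c_*+4\alpha a^0$. The fluid optimum accepts all unit, light and rare requests, and mass $3\alpha/(2+q)$ of each heavy type. The price $p^-$ that makes both heavy margins zero certifies this.

Under $P^+$, we have $d=c_*-4\alpha a^0$. The optimum accepts the unit types and all but mass $4\alpha(1+q)/(2+q)$ of each light type. The price $p^+$ that makes both light margins zero certifies this. Direct computation gives
$$g_0(p^-)=-g_0(p^+)=\frac q{4(2+q)}\ge\frac q{12}.$$

With probability $0.99$, the empirical frequencies are within $C/\sqrt T$ of their means. The two partial masses then move by at most $C/(q\sqrt T)\le\alpha$, if $C_1$ is large. So the same price is optimal in hindsight, and
$$\mathrm{Reg}\ge\sum_te(x_t,p^\pm;\xi_t).$$

The two distributions have KL divergence $O(\alpha^2)$. The laws of the first $t_0=\lfloor c/\alpha^2\rfloor\le T$ requests are therefore within $0.1$ in total variation. With probability $0.99$, at least $\alpha t_0/2$ of these requests are rare.

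Let $E$ be the event that the decisions on these rare requests sum to at least $\alpha t_0/4$. Either $E$ has probability at least $0.45$ under $P^+$, or its complement does under $P^-$. Under the corresponding distribution, with probability at least $0.43$,
$$\mathrm{Reg}\ge\frac q{12}\cdot\frac{\alpha t_0}4=\Omega(q^{-2})=\Omega(T^{1/4}).\qquad∎$$

### C.3 Proof of Proposition 3.6

Let $A$ have the bundles $a^1,\dots,a^J$ as columns, with probabilities $\pi_j$. Let $F_j(z)$ be the reward rate from accepting the best mass $z\in[0,\pi_j]$ of type $j$. It is concave. Its derivative is Lipschitz between finitely many *breakpoints*, among which we count $0$ and $\pi_j$.

Put $\delta=\sqrt{m/n}$, and fix $d$. By Lemma A.2 and $\Sigma_x\preceq mI$, it suffices to find any rule with $\Gamma(x,d')=O_P(\delta^2)$ for all $|d'-d|\le\delta$. Since $\Gamma\le m$, we may assume that $\delta$ is below a constant depending on $P$.

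Let $z$ be the optimal masses at $d$, and let $B>1$ be a constant fixed below. By pigeonhole, there is $\eta\in\{\delta,B\delta,\dots,B^J\delta\}$ such that no $z_j$ has its distance to the breakpoints in $(\eta,B\eta]$. Round each $z_j$ within $\eta$ of a breakpoint to that breakpoint. Call the result $z^\circ$, and let $x$ accept the best mass $z_j^\circ$ of type $j$.

The masses $z$ remain optimal at $Az+(d-Az)/(1-\theta)$, because the same price certifies them. The point $d''=(d'-\theta Az^\circ)/(1-\theta)$ is within $O_A(\eta)$ of that budget rate. Lemma D.1 gives an optimum $z''$ at $d''$ with $\|z''-z\|_\infty\le C_A\eta$. The constant $C_A$ does not depend on $B$, so we take $B>C_A$.

For an optimal price $p$ at $d''$, Lemma A.1(a) gives
$$\Gamma(x,d')\le\ell_x(p)=\sum_j\big[F_j(z''_j)-F_j(z_j^\circ)-(a^j\cdot p)(z_j''-z_j^\circ)\big].$$
For each $j$, either $z_j''=z_j^\circ$, or $z_j''$ lies in an open smooth piece whose closure contains $z_j^\circ$. In the second case $F_j'(z_j'')=a^j\cdot p$, so the term is $O_P(\eta^2)=O_P(\delta^2)$.

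Hence $n\bar\omega_n=O_P(1)$. Theorem B.2 with $\varepsilon=T^{-3m}$ gives the regret bound. ∎

## D Auxiliary Results

The following proximity bound is a standard consequence of circuit decomposition. We include its proof for completeness.

**Lemma D.1 (Proximity).** *Let each $F_j$ be continuous and concave on $[0,\pi_j]$. Suppose $z$ maximizes*
$$\sum_jF_j(z_j)-\|(Az-d)^+\|_1.$$
*For every $d'$, some maximizer $z'$ at $d'$ satisfies $\|z'-z\|_\infty\le\kappa\|d'-d\|_1$. Here $\kappa$ is the largest ratio between the magnitudes of two nonzero entries in a circuit, meaning a minimal-support kernel vector, of $[A,-I,-I]$.*

By Cramer's rule, these ratios are ratios of nonzero minors.

**Proof of Lemma D.1.** Put $y=(z,Az-d)$. The objective is a separable concave function $\Phi(y)$. Let $y'$ be an optimum at $d'$ closest to $y$ in $\ell_1$.

The vector $(y'-y,d'-d)$ lies in the kernel of $[A,-I,-I]$. It is therefore a sum of circuits whose signs agree with its own.

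Suppose one summand has the form $(h,0)$. Then $y+h$ is feasible at $d$, and $y'-h$ is feasible at $d'$. Separable concavity gives
$$\Phi(y+h)+\Phi(y'-h)\ge\Phi(y)+\Phi(y').$$
So $y'-h$ is an optimum closer to $y$, a contradiction.

Every summand $(h,u)$ thus has $u\ne0$, and $\|h\|_\infty\le\kappa\|u\|_1$. The signs agree, so the norms $\|u\|_1$ sum to $\|d'-d\|_1$. ∎
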